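# A pathwise proof of the oracle inequality for minimization schemes

Claude

*Autonomous unpublished manuscript*

*Key words and phrases.* Inverse problems, heuristic parameter choice, oracle inequality.

**Abstract.** We give a short proof of the theorem of Bauer and Mathé on parameter choice by functional minimization. The error bound is the expectation of a single inequality which holds for each realization. Neither the distribution of the selected parameter nor any integral inequality is used. The argument needs only the square summability of a sequence that was previously assumed summable, and this is best possible.

## 1. Introduction

To solve an ill-posed equation

$$Ax=y \tag{1}$$

from noisy data, one computes a family of regularized solutions and then selects one of them, see [6]. Heuristic rules make this selection without knowing the noise level, usually by minimizing a functional of the data. By Bakushinsky's veto [1], they cannot converge in the worst case. They can succeed once the solution and the noise are suitably restricted, as shown in [5] for a Bayesian model and in [3, 8] for other settings.

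Bauer and Mathé [4, Theorem 1] found a general theorem behind such results. If the functional concentrates well enough, then its minimizer is, up to a constant, as good as the minimizer of its root mean square. Their proof, like its predecessor in [5], first estimates the distribution of the selected index. It then decomposes the risk according to the value of this index and applies Hölder's inequality to every piece.

Here we bound the selected error, realization by realization, by a sum which does not involve the selection at all. The mean of each summand is read off from the assumptions.

Section 2 fixes the setting. Section 3 contains the assumptions, the theorem and its complete proof. Section 4, which is not needed for the proof, treats sharpness and the relation to earlier arguments.

## 2. Setting and minimization schemes

2.1. **The model.** Let $A\colon\mathcal X\to\mathcal Y$ act between Hilbert spaces, and let the data be $y^\delta=Ax+\delta\xi$. Some reconstruction method, linear or not, produces candidates $x_1^\delta,x_2^\delta,\dots$ from $y^\delta$. The list may be finite or infinite. We write

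$$e_n:=\|x-x_n^\delta\|.$$

2.2. **The setting.** As in [4], the solution has a law $P$ from a set $\mathcal P$ of Radon probabilities on $\mathcal X$. The noise has a law $Q$ from a set $\mathcal Q$ of cylindrical probabilities on $\mathcal Y$, and the candidates have Radon laws. Point masses are allowed, so this includes the worst case, statistical, average case and Bayesian settings.

We use only that, for each pair $(P,Q)$, the errors and the functional below are random variables on a common probability space. The pair is suppressed in $\mathbb P$, $\mathbb E$ and all derived quantities.

2.3. **Parameter choice.** A minimization scheme is given by random variables $f(n)\ge0$, and it selects

$$n_*=\operatorname*{argmin}_n f(n).$$

Quasi-optimality, for instance, has $f(n)=\|x_n^\delta-x_{n+1}^\delta\|$. Put

$$F(n):=\big(\mathbb E f(n)^2\big)^{1/2},\qquad E(n):=\big(\mathbb E e_n^2\big)^{1/2},\qquad E(n_*):=\big(\mathbb E e_{n_*}^2\big)^{1/2}.$$

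We follow [4] in reading argmin as the almost surely unique minimizer, whose existence has to be proved. This reading enters the first line of the proof of Lemma 3.1 there, which equates $\mathbb P\{n_*=n\}$ with the probability that $n$ minimizes $f$. Ties are treated in Remark 1 and Example 2.

## 3. Main result

3.1. **Assumptions.** The assumptions and their numbering are those of [4]. Fix $\alpha,\beta>1$ with $1/\alpha+1/\beta=1$, an exponent $r>0$, an integer $\bar n\ge0$, and constants $c_1,\dots,c_6>0$. None of these depends on $(P,Q)$.

**Assumption 3.1** (existence of minimizer). The function $F$ is finite and attains its minimum at an index $n_\#$.

We abbreviate

$$\theta_n:=\sqrt{F(n)F(n_\#)},\qquad \rho_n:=\frac{F(n_\#)}{F(n)},\qquad a_n:=\frac{E(n)}{E(n_\#)}\,\rho_n^{r/(2\beta)}.$$

The numbers $F(n_\#)$ and $E(n_\#)$ occur as denominators in the assumptions of [4], so they are understood to be positive.

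**Assumption 3.2** (concentration of $f$). Whenever $|n-n_\#|>\bar n$,

$$\mathbb P\{f(n_\#)>\theta_n\}\le\frac{c_1}{2}\rho_n^r\qquad\text{and}\qquad\mathbb P\{f(n)<\theta_n\}\le\frac{c_1}{2}\rho_n^r.$$

**Assumption 3.3** (moments of $E$). For all $n$, $\ (\mathbb E e_n^{2\alpha})^{1/(2\alpha)}\le c_2E(n)<\infty$.

**Assumption 3.4** (concentration of $E$). For all $m$ and $n$, $\ E(n)\le c_3^{|n-m|}E(m)$.

In particular every $E(n)$ is positive, and we may take $c_3\ge1$.

**Assumption 3.5** (decay rate for $F$). $\ \sum_{n\ge n_\#+\bar n}\rho_n^r\le c_4$.

**Assumption 3.6** (combined decay rate). $\ \sum_{|n-n_\#|\ge\bar n}a_n\le c_5$.

**Assumption 3.7** (oracle bound for $n_\#$). $\ E(n_\#)\le c_6\min_nE(n)$.

3.2. **Statement and proof of the main result.**

**Theorem 1** (Bauer and Mathé). *Let Assumptions 3.1–3.6 hold. Then, for all $P\in\mathcal P$ and $Q\in\mathcal Q$, the functional $f$ attains its minimum almost surely, and*

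$$E(n_*)\le C\,E(n_\#),\qquad\text{where}\quad C^2=(2\bar n+1)\,c_3^{2\bar n}+(c_1+c_2^{2\alpha})\,c_5^2. \tag{2}$$

*If Assumption 3.7 also holds, then $E(n_*)\le c_6C\min_nE(n)$.*

*Proof.* Call $n$ *near* if $|n-n_\#|\le\bar n$, and *far* otherwise. For far $n$, the event $\{f(n)<f(n_\#)\}$ forces $f(n)<\theta_n$ or $f(n_\#)>\theta_n$, so its probability is at most $c_1\rho_n^r$. Together with Assumption 3.3, this shows that

$$Z_n:=\Big(\frac{e_n}{E(n)}\Big)^{2\alpha}+\frac{\mathbf 1_{\{f(n)<f(n_\#)\}}}{\rho_n^r}\qquad\text{satisfies}\qquad\mathbb EZ_n\le c_2^{2\alpha}+c_1.$$

If a far index $n$ is selected, then $f(n)<f(n_\#)$. Hence $\rho_n^rZ_n\ge1$, and

$$e_n^2\le E(n)^2Z_n^{1/\alpha}\le E(n)^2Z_n^{1/\alpha}(\rho_n^rZ_n)^{1/\beta}=E(n_\#)^2a_n^2Z_n. \tag{3}$$

Thus, whichever index is selected,

$$e_{n_*}^2\le\sum_{n\text{ near}}e_n^2+E(n_\#)^2\sum_{n\text{ far}}a_n^2Z_n. \tag{4}$$

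Take expectations. There are at most $2\bar n+1$ near indices, and each has $E(n)\le c_3^{\bar n}E(n_\#)$ by Assumption 3.4. Assumption 3.6 gives $\sum_{n\text{ far}}a_n^2\le c_5^2$. This yields (2), and Assumption 3.7 turns it into the oracle inequality.

As for existence, the number of indices with $f(n)<f(n_\#)$ has mean at most $n_\#+\bar n+c_1c_4$, by Assumption 3.5. So it is almost surely finite, and the minimum is attained. □

**Remark 1.** The only property of $n_*$ used in (4) is that $f(n_*)<f(n_\#)$ whenever $n_*$ is far. So (2) holds for every random index with this property, whether or not it minimizes $f$. In particular, ties which do not involve $n_\#$ are harmless, and so are ties resolved in favor of $n_\#$.

If either event in Assumption 3.2 is defined by a non-strict inequality, then ties may be resolved in any measurable way. The proof is the same, with $\{f(n)\le f(n_\#)\}$ in the definition of $Z_n$.

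**Remark 2.** Assumption 3.6 entered only through $\sum_{n\text{ far}}a_n^2\le c_5^2$. Assumption 3.5 served only for existence, and it can be omitted from the oracle inequality. Indeed, $\rho_n\le1$ and Assumption 3.7 give $\rho_n^r\le\rho_n^{r/(2\beta)}\le c_6a_n$, so Assumption 3.6 implies Assumption 3.5 with $c_4=c_5c_6$.

## 4. Discussion and relation to previous work

4.1. **Sharpness.** In the two examples below we prescribe $e_n$ and $f(n)$ on countable probability spaces. To realize them in the model, take $x=0$ and $\delta=1$, and identify the sample points with distinct values of $\xi=y^\delta$. Then put $x_n^\delta=e_nu$ for a unit vector $u$. For a sequence of examples, use noise laws concentrated on disjoint sets.

**Example 1** (the size of the two sums). Partition the probability space into events $B_1,B_2,\dots$ with probabilities $q_n\in(0,1)$. Let $f(1)=1$. For $n\ge2$, let $f(n)=0$ on $B_n$ and $f(n)=q_n^{-1/r}(1-q_n)^{-1/2}$ elsewhere.

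Then $n_\#=1$, and $\rho_n^r=q_n$ for $n\ge2$. On $B_n$ the unique minimizer of $f$ is $n$. For any $\bar n\ge1$, Assumptions 3.2 and 3.5 hold with $c_1=2$ and $c_4=1$.

Let $e_n=\varepsilon_nq_n^{-1/(2\alpha)}$ on $B_n$ and $e_n=\varepsilon_n$ elsewhere. By choosing $\varepsilon_n>0$ we can give $E(n)$ any positive value. We have

$$\varepsilon_n\le E(n)\le(\mathbb Ee_n^{2\alpha})^{1/(2\alpha)}\le\sqrt2\,\varepsilon_n.$$

Hence Assumption 3.3 holds with $c_2=\sqrt2$, and

$$E(n_*)^2=\sum_n\varepsilon_n^2q_n^{1/\beta}\ge\frac12\sum_nE(n)^2q_n^{1/\beta}\ge\frac12E(n_\#)^2\sum_{n\text{ far}}a_n^2. \tag{5}$$

Two choices are of interest.

- Take $q_n=2^{-n}$ and $E(n)=2^{n/(2\beta)}n^{-1/2}$. All assumptions except 3.6 hold, $a_n\asymp n^{-1/2}$, and $E(n_*)=\infty$. So the square in Remark 2 cannot be replaced by any higher power.
- Take $E\equiv1$, with $q_n=1/(2\bar n)$ for $n\le\bar n$ and $q_{\bar n+k}=2^{-k-1}$ for $k\ge1$. All assumptions hold, with $c_3=1$ and with $c_1,\dots,c_6$ independent of $\bar n$. Yet (5) gives $E(n_*)^2\ge\frac14(2\bar n)^{1/\alpha}$. So $C$ must grow with $\bar n$ even when $c_3=1$. The value of $C$ at the end of the proof in [4] lacks such a factor, which does not affect the theorem stated there.

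**Example 2** (ties). With both inequalities in Assumption 3.2 strict, the theorem does not extend to arbitrary tie-breaking. For $m\ge2$ take an event $B$ of probability $2^{-m}$, let $e_n=2^{|n-m|}$, and put

$$f(n)=\begin{cases}\mathbf 1_B+\sqrt{2^m+1}\;\mathbf 1_{B^c},&n<m,\\ \mathbf 1_B,&n=m,\\ 2^{\,n-m/2},&n>m.\end{cases}$$

Then $n_\#=m$. For $n\ne m$ we have $\rho_n=2^{-\max\{m,n\}}$ and $f(m)\le\theta_n\le f(n)$ everywhere, so both events in Assumption 3.2 are empty.

Choose $\alpha=\beta=2$, $r=8$ and $\bar n=1$. Then $a_n=2^{-m-n}$ for $n\ne m$, and Assumptions 3.1–3.7 hold with $c_3=2$ and all other $c_i$ equal to $1$.

On $B$ the indices $1,\dots,m$ all minimize $f$. Selecting the smallest gives $E(n_*)^2\ge2^{-m}4^{m-1}=2^{m-2}$, although $E(n_\#)=1$. Some convention as in §2.3 or Remark 1 is therefore needed by any proof.

4.2. **Relation to previous work.** The theorem and its assumptions are due to Bauer and Mathé [4]. Our comments refer to the preprint version. There the error bound is reached in four stages:

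1. a lemma estimates $\mathbb P\{n_*=n\}$;
2. the risk is decomposed along the events $\{n_*=n\}$;
3. the square root is moved inside the resulting series, which is cut into three ranges;
4. Hölder's inequality is applied to each term of the outer ranges.

This plan comes from Bauer and Reiß [5, Proposition 3.3 and Theorem 3.4], who treat Gaussian spectral cut-off and do not need to move the root. Bauer [2, Theorem 3.12] follows it for a balancing rule. For general selection among finitely many variables, Jiao, Han and Weissman [7, Theorem 1] also decompose along the selected index and apply a Hölder inequality termwise.

In the present proof, the line (3) and the resulting bound (4) replace these stages. The right-hand side of (4) does not contain $n_*$ and is linear in the quantities which the assumptions control. Hence no expectation of a product of dependent variables has to be estimated.

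Several ingredients are not new. The comparison of $f(n)$ and $f(n_\#)$ through a threshold is from [5], and the threshold $\theta_n$ is from [4]. Summing over all indices which beat $n_\#$ is described informally in [5, §2.4]. The existence step is the usual first-moment proof of the Borel–Cantelli lemma, which [4] invokes at that point. Finally, (3) is an instance of the elementary bound $s^{1/\alpha}t^{1/\beta}\le s+t$ for $s,t\ge0$. This is a crude form of Young's inequality, the pointwise fact behind Hölder's, and it requires no convexity.

## Conclusion

The error bound for minimization schemes follows from one pathwise estimate and the additivity of expectation for nonnegative terms. The proof covers all settings of [4] and weakens the combined decay condition from summability to square summability. By Example 1, no higher power suffices.
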